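# Telling the whole causal network from power spectra alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Spectral Independence Criterion decides which of two time series is the cause by comparing their power spectra. Its guarantees concern a noise-free pair without confounders. We show that the random filter model behind these guarantees identifies much more. Consider an acyclic network of linear systems whose edge and noise filters are long and independently drawn, with unknown energies, lengths and delays. Any number of nodes may be hidden, provided each hidden node has its own noise. We prove that the marginal power spectra of the observed nodes determine the entire graph of their ancestors, including the number of hidden nodes, the edges between them and the energy of every filter. There are no exceptional parameter values. Cross-spectra are not used, so the nodes need not be recorded together. In particular, a single Gaussian time series determines the whole network upstream of it. We also give an explicit formula for the strength of a causal effect under arbitrary hidden confounding.

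## 1 Introduction

Recordings of a natural system usually cover a small part of it. The recorded signals are noisy, they share unrecorded inputs, and they pass through sensors with unknown responses and delays. Each of these features can mislead methods based on temporal prediction, such as Granger causality [7]. It is therefore important to know how much causal structure can be recovered in their presence.

For linear systems, most answers rely on joint recordings. The full spectral matrix generically determines the Markov equivalence class of an acyclic process graph [13]. Confounded effects can be identified when the graph or the lag structure satisfies sufficient conditions [9, 13]. They can also be identified in certain autoregressive models with no more hidden than observed components [5]. The hidden nodes themselves have been recovered in tree-shaped networks [15, 17].

Shajarisales, Janzing, Schölkopf and Besserve [16] took a different route, based on the postulate of Independence of Cause and Mechanism [11]. Their Spectral Independence Criterion (SIC) uses only the two marginal power spectra of a pair, and they justified it with a model in which the filter is drawn at random. Besserve et al. [2] then proved that SIC finds the right direction with probability tending to one as the filter length grows. Both analyses treat two variables, with no noise in the effect and no confounder. Noise, confounding and multivariate systems were left to later work in [16].

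In this paper we treat the three together, drawing every filter of a network at random. We find that nothing about the graph upstream of the observed nodes is lost. Marginal power spectra determine it completely, hidden part included, with no condition on its density or on the number of observed nodes. This may be unexpected, since a scalar Gaussian series in our model can always be written as white noise passed through one filter. The point is that this one filter does not look independently drawn. The fluctuations of the spectrum across neighbouring frequencies record how it was assembled. The randomness of the filters is an assumption that [5, 9, 13, 15, 17] do not make, and it is what allows the stronger conclusion.

Several ideas come from elsewhere. Frequencies play a role similar to that of environments in the causal de Finetti approach [8]. The Gaussian behaviour of a random trigonometric polynomial near a random frequency goes back to Salem and Zygmund [14], and a functional version is in [1]. Algebras of polynomials that contain the squared radius and are closed under the Laplacian were studied by Mendes and Radeschi [12]. Gnecco et al. [6] use extreme values to detect causal ancestry, which is related to our Theorem 3.

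## 2 Spectral independence in networks

### 2.1 Notations and model description

For a filter $h$ we write $\widehat h(\nu)=\sum_t h(t)e^{-2\pi \mathbf i\nu t}$. Functions of $\nu$ are 1-periodic, and $\langle f\rangle$ is the average of $f$ over a period.

A **network** is a finite directed acyclic graph without multiple edges. Its node set $V$ contains a nonempty set $O$ of *observed* nodes, and the other nodes are *hidden*. Some nodes are marked as *noisy*. We add an auxiliary vertex $*$ and a *noise edge* $n_v=(*\to v)$ for each noisy node $v$. The set of all edges, noise edges included, is $\mathcal E$.

Each $e\in\mathcal E$ has an **energy** $w_e>0$ and a **lag profile** $\mu_e$. The profile is a probability density on $[0,\infty)$ that is a finite linear combination of indicators of bounded intervals $[a,b)$. It describes the delay, the length and the envelope of the filter. We require:

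- **(A1)** Every hidden node has an observed descendant.
- **(A2)** Every hidden node, and every node without parents in $V$, is noisy.
- **(A3)** $w_{n_v}=1$ for every hidden node $v$.

Condition (A1) discards nodes that cannot affect the data, and (A3) fixes the arbitrary units of the hidden signals. Observed nodes with parents may be noise-free, like the effect in [16].

For a time scale $m\in\mathbb N$, the filters are drawn once as
$$h_e(t)=\sqrt{w_e\,\mu_e(t/m)/m}\;\xi_{e,t},\qquad t=0,1,2,\dots \tag{1}$$
Here the $\xi_{e,t}$ are i.i.d. real variables with mean zero, variance one and all moments finite. The time series are
$$X_v=\sum_{u\in V:\,u\to v}h_{u\to v}*X_u+h_{n_v}*\varepsilon_v, \tag{2}$$
where the last term is present only for noisy $v$. The $\varepsilon_v$ are unit white noises, independent of each other and of the filters. We write $S_v$ for the power spectral density of $X_v$ given the filters.

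All results also hold if each filter is rescaled to have energy exactly $w_e$. With Gaussian $\xi$ and $\mu_e=1_{[0,1)}$, this gives the uniformly rotated filter of [16, Theorem 1]. That theorem keeps the spectrum of the cause fixed, whereas we generate it by a random filter too, as in the simulations of [16].

A **route** is a directed path from $*$ to an observed node, viewed as a set of edges. For a set $p$ of edges we write $w^p=\prod_{e\in p}w_e$, and likewise for other families indexed by edges. Put $g_e(\nu)=\widehat h_e(\nu)/\sqrt{w_e}$. Solving (2) gives $S_o(\nu)=P_o(g(\nu))$, where
$$P_o(g)=\sum_{(p,q)}\sqrt{w^pw^q}\;g^p\,\overline g^{\,q}. \tag{3}$$
The sum runs over ordered pairs of routes to $o$ that have the same first edge.

### 2.2 Definition of the spectral moments

Like SIC, we use averages over frequency. We allow products of several spectra, shifted by amounts of order $1/m$. For $\mathbf o\in O^K$, with repetitions allowed, and $x\in\mathbb R^K$, the **spectral moment** of order $K$ is
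$$M_m(\mathbf o;x)=\Big\langle\prod_{k=1}^K S_{o_k}\Big(\nu+\frac{x_k}{2\pi m}\Big)\Big\rangle .$$

These quantities depend on the draw of the filters, but they concentrate. Let $\gamma=(\gamma_e)_{e\in\mathcal E}$ be independent, centred, circular complex Gaussian processes with
$$\mathbb E\,\gamma_e(x)\overline{\gamma_e(x')}=r_e(x-x'),\qquad r_e(x)=\int\mu_e(t)e^{-\mathbf i tx}\,dt .$$

**Proposition 1 (concentration of spectral moments).** *As $m\to\infty$, $M_m(\mathbf o;x)$ converges in probability to*
$$M(\mathbf o;x):=\mathbb E\prod_{k=1}^KP_{o_k}(\gamma(x_k)).$$

This and all other proofs are in the supplementary material.

### 2.3 Identifiability results

Our main result says that these limits determine the network.

**Theorem 1 (identifiability of the whole network).** *Suppose that two networks have the same set $O$ of observed nodes and the same $M(\mathbf o;x)$ for all $K$, $\mathbf o$ and $x$. Then there is an isomorphism between their graphs that fixes each observed node, maps the noisy nodes onto the noisy nodes, and preserves all energies.*

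The two networks are not assumed to have the same number of nodes or the same profiles. The statement holds for all positive energies, so no faithfulness or genericity condition on them is involved. When $O$ is a single node, it says that one power spectrum determines the weighted graph of all ancestors of that node.

The proof has three steps. We first remove the unknown profiles from the spectral moments. What remains matches an algebra generated by the polynomials $P_o$ with the corresponding algebra of the second network, in a way that respects the Laplacian. We then extend this matching, one shortest route at a time, until it pairs up the individual edges.

Identifiability carries over to finite recordings that are only slightly longer than the filters.

**Theorem 2 (recovery from separate recordings).** *Fix $\kappa>0$ and the law of $\xi$, and let the noises $\varepsilon_v$ be Gaussian. Suppose that each observed node is recorded for at least $m^{1+\kappa}$ consecutive steps, from an arbitrary unknown starting time of its own. There is an estimator, depending only on $m$ and these recordings, with the following property for every network. With probability tending to one as $m\to\infty$, it returns the true graph and noisy nodes up to a relabelling of the hidden nodes. The relabelling can be chosen so that the estimated energies converge in probability to the true ones.*

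The probability refers to both the filters and the noises. The estimator is given no bound on the number of hidden nodes. It is a minimum distance estimator, and we do not claim that it is efficient.

### 2.4 Relation to the Spectral Independence Criterion

Effects between observed nodes can be read off directly. For distinct $i,j\in O$, let
$$\tau_{ij}=\sum_{p:\ \text{directed path from } i \text{ to } j}w^p .$$
This is the limiting energy of the filter through which an intervention on $X_i$ acts on $X_j$. It is positive exactly when $i$ is an ancestor of $j$. For an integer $k\ge0$, define the limit in probability
$$\chi_k(i\to j)=\lim_{m\to\infty}\frac{\langle S_jS_i^k\rangle}{\langle S_i^{k+1}\rangle}.$$

For a noise-free, unconfounded pair, the SIC postulate is the identity $\chi_0(i\to j)=\tau_{ij}$. Noise and confounding break this identity. It is restored by putting more weight on the peaks of $S_i$.

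**Theorem 3 (SIC under noise and confounding).** *For distinct $i,j\in O$ and every $k\ge0$,*
$$\tau_{ij}\le\chi_k(i\to j)\le\tau_{ij}+\frac{C_{ij}}{k+1},$$
*where the constant $C_{ij}$, given in (10), depends only on the graph and the energies. This remains true if hidden nodes with parents are allowed to be noise-free, and if the profiles are arbitrary compactly supported densities of bounded variation.*

Each $\chi_k$ is therefore a valid upper bound on the causal strength, and the bounds converge to it. Only the two spectra $S_i$ and $S_j$ are needed.

## 3 Examples

### 3.1 A confounded pair

Let all energies be one, let $Z$ be hidden, and let only the parentless nodes be noisy. Since $|\gamma_e(0)|^2$ is a standard exponential variable, direct computation gives the following values.

| Graph | $\chi_k(X\to Y)$ | $\chi_k(Y\to X)$ |
|---|---|---|
| $X\to Y$ | $1$ | $1/(k+1)$ |
| $X\leftarrow Z\to Y$ | $1/(k+1)$ | $1/(k+1)$ |
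| $X\leftarrow Z\to Y$ and $X\to Y$ | $1+1/(k+1)$ | less than $1/(k+1)$ |

In all three cases $X$ and $Y$ are perfectly coherent, yet their marginal spectra tell the cases apart. The table also shows that the rate in Theorem 3 cannot be improved.

### 3.2 Sensors and time lags

A measurement delay does not change a power spectrum, so it affects none of our results. A sensor with a random response of the form (1), with or without noise of its own, is an observed child of the nodes it measures. Theorem 1 therefore also covers systems in which every node of interest is hidden and the sensors mix several of them.

### 3.3 Role of the assumptions

*Hidden nodes need noise.* Let only $v$ be noisy and only $o$ be observed. Compare the graph with edges $v\to a$, $a\to b$, $b\to o$, $a\to o$ to the graph with edges $v\to b$, $b\to a$, $v\to a$, $a\to o$. They connect the same two subsystems in series, in opposite orders. Filters commute, so the two graphs produce the same series at $o$, although they are not isomorphic.

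*Noise needs to be filtered.* A parentless confounder with an exactly flat spectrum can be replaced by one independent copy for each of two observed sinks that it feeds. No marginal spectrum changes.

*No fixed order suffices.* Let $o$ have parentless hidden parents, attached with energies $w_1,\dots,w_n$, and let all profiles be equal. The parents contribute independent terms to $P_o(\gamma(\cdot))$. By additivity of cumulants, the moments of order at most $K$ depend on the $w_i$ only through $\sum_iw_i^k$ for $k\le K$. Start with $K$ distinct energies. By the inverse function theorem, we can add a weak parent and adjust the other energies so that these $K$ sums stay the same.

## 4 Conclusion

When the filters of an acyclic linear network are drawn independently, the marginal power spectra determine everything about the graph upstream of the observed nodes. Within this model, noise, hidden confounders and the lack of simultaneous recordings are no obstacle to identifiability. Three questions are not settled here: an efficient algorithm with rates in the size of the network, Theorem 1 for profiles that are not step functions, and networks with feedback.

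# Supplementary Material

Let $\Theta_j$ be the set of networks with observed set $O$, at most $j$ nodes and all energies in $[1/j,j]$, whose profiles are bounded by $j$, vanish outside $[0,j)$, and are constant on each of at most $j$ intervals partitioning $[0,j)$. We give the profiles the $L^1$ topology. Then $\Theta_j$ is a finite disjoint union of compact sets, one for each graph and choice of noisy nodes. Each $M(\mathbf o;x)$ is continuous on $\Theta_j$, and every network belongs to some $\Theta_j$.

## 5 Proof of Proposition 1

The integrands of $M_m$ and $M_m^2$ are fixed polynomials in the variables
$$g_e\Big(\nu+\frac{x_k}{2\pi m}\Big)=\sum_t\sqrt{\mu_e(t/m)/m}\;\xi_{e,t}\,e^{-2\pi\mathbf i\nu t}e^{-\mathbf ix_kt/m}$$
and their conjugates, taken at one frequency $\nu$ or at two frequencies $\nu,\nu'$. These variables are centred, and those of different edges are independent. Their joint cumulants of order $n\ge3$ are $O(m^{1-n/2})$, uniformly in the frequencies.

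Every second moment for one edge has the form
$$\frac1m\sum_t\mu_e(t/m)\,e^{-\mathbf iut/m}\,e^{-2\pi\mathbf i\theta t},\qquad u=\pm x_k\pm x_l .$$
If a variable is paired with a conjugate variable at the same base frequency, then $\theta=0$, and this Riemann sum equals $r_e(u)+O(1/m)$. In all other cases $\theta$ is one of $\pm2\nu$, $\pm2\nu'$, $\pm\nu\pm\nu'$. Summation by parts then gives the bound $O(\min\{1,(m\operatorname{dist}(\theta,\mathbb Z))^{-1}\})$, whose integral over the frequencies is $O(m^{-1}\log m)$.

Now expand moments in cumulants. Up to an integrated error $O(m^{-1/2})$, only the pairings with $\theta=0$ remain. They give the moments of $\gamma$ at $\nu$ and of an independent copy of $\gamma$ at $\nu'$. Hence $\mathbb EM_m=M+O(m^{-1/2})$ and $\mathbb EM_m^2=M^2+O(m^{-1/2})$, so that
$$\mathbb E(M_m-M)^2=O(m^{-1/2}).\qquad\square$$

The estimates are uniform on each $\Theta_j$. They use only compact support and bounded variation of the profiles, and they do not use (A1)–(A3). They also show that each monomial of (3), evaluated at $g(\nu)$, has $L^q$ norm bounded in probability for every finite $q$. Rescaling the filters to exact energies multiplies each monomial by a factor that tends to one in probability. It therefore changes $S_o$ by $o_P(1)$ in every such norm, and the limits are the same.

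## 6 Proof of Theorem 1

Objects of the second network carry a prime. Polynomials, power series and rational functions are real-valued functions of the real variables $\operatorname{Re}g_e,\operatorname{Im}g_e$. Let $\partial_e=\partial/\partial g_e$ and $\bar\partial_e=\partial/\partial\bar g_e$, and let $\nabla^jf$ be the tensor of real derivatives of order $j$. Define
$$z_e=|g_e|^2,\qquad Z=\sum_ez_e,\qquad \Delta=\sum_e\partial_e\bar\partial_e,\qquad \Gamma_j(f,h)=2^{-j}\,\nabla^jf\cdot\nabla^jh .$$
Thus $\Gamma_0$ is the product. Writing $\Gamma=\Gamma_1$, we have
$$\Gamma(f,h)=\Delta(fh)-f\Delta h-h\Delta f,\qquad \Gamma_2(Z,f)=2\Delta f. \tag{4}$$
The operator $\Gamma(Z,\cdot)$ multiplies a monomial by its total degree. The operator $\Gamma(z_e,\cdot)$ multiplies it by its degree in $(g_e,\bar g_e)$, which we call its *degree in $e$*.

We use two facts about routes. By (A1) and (A2), every edge lies on a route. Moreover:

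**(R)** The symmetric difference of two distinct routes to the same node has at least three edges.

Indeed, it contains a cycle of the underlying undirected graph, and that graph is simple.

### 6.1 Removing the profiles

Put $Q_o=e^\Delta P_o$, which is a finite sum. Take $K$ copies $g^{(1)},\dots,g^{(K)}$ of the variables. Wick's formula [10] for the Gaussian vector $(\gamma(x_k))_k$ gives
$$M(\mathbf o;x)=\exp\Big(\sum_e\sum_{k\ne l}r_e(x_k-x_l)\,\partial_e^{(k)}\bar\partial_e^{(l)}\Big)\prod_kQ_{o_k}(g^{(k)})\,\Big|_{g=0}. \tag{5}$$
The terms $k=l$ have been absorbed into $Q_o$, using $r_e(0)=1$.

Let $D_{kl}=\sum_e(\partial_e^{(k)}\bar\partial_e^{(l)}+\bar\partial_e^{(k)}\partial_e^{(l)})=\frac12\nabla^{(k)}\cdot\nabla^{(l)}$. For a real array $c=(c_{kl})_{k<l}$, define
$$W(\mathbf o;c)=\exp\Big(\sum_{k<l}c_{kl}D_{kl}\Big)\prod_kQ_{o_k}(g^{(k)})\,\Big|_{g=0}.$$
This is a polynomial in $c$ that does not involve the profiles. The next lemma evaluates it on arrays of divided differences, known as Löwner matrices [3].

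**Lemma 1.** *Let $x,y\in\mathbb R^K$, with the $x_k$ distinct, and let $c_{kl}=(y_k-y_l)/(x_k-x_l)$. Then $W(\mathbf o;c)=W'(\mathbf o;c)$.*

*Proof.* Since $\mu_e$ is a step function, $u\mapsto u\,r_e(u)$ is a finite linear combination of exponentials $e^{-\mathbf itu}$. Let $F(x,y)$ be the right side of (5) with $r_e(x_k-x_l)$ replaced by
$$\frac{(y_k-y_l)\,r_e(y_k-y_l)}{x_k-x_l}. \tag{6}$$
Then $F(x,y)-F'(x,y)=\sum_\lambda R_\lambda(x)e^{\mathbf i\lambda\cdot y}$. This is a finite sum over distinct $\lambda\in\mathbb R^K$, and each $R_\lambda$ is a complex rational function.

By hypothesis the sum vanishes when $y=x$. Distinct exponentials $e^{\mathbf i\lambda\cdot x}$ are linearly independent over the rational functions of $x$, so every $R_\lambda$ is zero. Hence $F(x,y)=F'(x,y)$ for all $y$.

Replace $(x,y)$ by $(\epsilon x,\epsilon y)$ and let $\epsilon\to0$. The expression (6) tends to $c_{kl}$ for every edge of either network. $\square$

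A *nested expression* is one built from the polynomials $Q_o$ by repeated use of the operations $\Gamma_j$, $j\ge0$.

**Lemma 2.** *Every nested expression has the same value at $g=0$ in the two networks.*

*Proof.* Take a rooted binary tree with leaves $1,\dots,K$ and a real number $c_s$ at each internal vertex $s$. Set $c_{kl}=c_s$, where $s$ is the last common ancestor of $k$ and $l$.

This array is a limit of arrays from Lemma 1, as we show by induction on $K$. The case $K=1$ is trivial. Otherwise choose two sibling leaves, say $K-1$ and $K$, with parent $s$, and merge them into one leaf $K-1$. Approximate the array of the smaller tree using some $(x,y)$, and put
$$x_K=x_{K-1}+\delta,\qquad y_K=y_{K-1}+c_s\delta .$$
The divided difference of the two siblings is $c_s$. As $\delta\to0$, the other divided differences of $K$ tend to those of $K-1$. This completes the induction.

By continuity, $W$ and $W'$ agree as polynomials in the variables $c_s$. The exponent in $W$ is $\sum_sc_s\sum D_{kl}$, where the inner sum is over $k$ in the left subtree of $s$ and $l$ in the right subtree. A derivative of a function restricted to the diagonal is the sum of its derivatives in all copies. So the coefficient of $\prod_sc_s^{j_s}/j_s!$ is the value at $0$ of the expression that places $Q_{o_k}$ at leaf $k$ and applies $\Gamma_{j_s}$ at $s$. Every nested expression arises in this way. $\square$

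### 6.2 Matching the two networks

A **matching** is a field $\mathbb F\supset\mathbb R$ of rational functions of $g$, closed under $\Delta$, together with an $\mathbb R$-linear field embedding $\varphi$ of $\mathbb F$ into the rational functions of $g'$. We require that $\mathbb F$ contains $Z$ and all $P_o$, and that
$$\varphi\circ\Delta=\Delta\circ\varphi,\qquad \varphi(Z)=Z',\qquad \varphi(P_o)=P_o'\quad(o\in O).$$
By (4), $\mathbb F$ is then closed under $\Gamma$, and $\varphi$ commutes with $\Gamma$.

**Lemma 3.** *A matching exists.*

*Proof.* Let $B_0$ be the real span of $(1,1)$ and of the pairs $(f,f')$ given by the same nested expression in the two networks. Let $B$ be the set of pairs of formal power series that agree, up to any prescribed degree, with some element of $B_0$. The terms of $\Gamma_j(f,h)$ up to degree $n$ depend only on the terms of $f$ and $h$ up to degree $n+j$. So $B$ is a vector space closed under all $\Gamma_j$. By Lemma 2, the two members of any pair in $B$ have the same constant term.

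We first show that $(Z,Z')\in B$. In this proof $O(n)$ denotes terms of degree at least $n$. For routes $p,q$ we have
$$e^\Delta(g^p\bar g^q)=g^{p\setminus q}\,\bar g^{\,q\setminus p}\prod_{e\in p\cap q}(1+z_e).$$
By (R), the terms of (3) with $p\ne q$ contribute $O(3)$. Hence
$$\sum_oQ_o=\text{const}+\sum_ea_ez_e+O(3),\qquad a_e=\sum_{\text{routes }p\ni e}w^p>0 .$$
The constant is the same in both networks and can be subtracted. Next,
$$\tfrac12\Gamma\Big(\sum_e a_ez_e+O(3),\ \sum_e b_ez_e+O(3)\Big)=\sum_e a_eb_ez_e+O(3).$$
So for each real polynomial $\Pi$ with $\Pi(0)=0$, the space $B$ contains a pair of the form
$$\Big(\sum_e\Pi(a_e)z_e+O(3),\ \sum_{e'}\Pi(a'_{e'})z'_{e'}+O(3)\Big).$$
Choose $\Pi$ equal to $1$ at all the numbers $a_e$ and $a'_{e'}$. This gives a pair $(Z+O(3),Z'+O(3))$ in $B$.

Suppose that $f=Z+u$ with $u=O(n)$ and $n\ge3$. Then $\Gamma(u,u)=O(2n-2)$, so $\Gamma(f,f)-2f=(2n-2)u+O(n+1)$. Therefore
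$$f-\frac{\Gamma(f,f)-2f}{2n-2}=Z+O(n+1).$$
The same correction works in the second network. By induction, $(Z,Z')\in B$.

By (4), $B$ is now closed under $\Delta$. It thus contains $(P_o,P'_o)=e^{-\Delta}(Q_o,Q'_o)$. For $(f,f')\in B$, comparing the constant terms of $\Gamma_j(f,f)$ and $\Gamma_j(f',f')$ gives $\|\nabla^jf(0)\|=\|\nabla^jf'(0)\|$ for all $j$. So $f=0$ if and only if $f'=0$.

The pairs of polynomials in $B$ therefore form the graph of an injective algebra homomorphism that commutes with $\Delta$. Extend it to the field of fractions. The quotient rule expresses $\Delta(f/h)$ rationally through $f$, $h$, $\Delta f$, $\Delta h$, $\Gamma(f,h)$ and $\Gamma(h,h)$. So the extension is a matching. $\square$

By Zorn's lemma there is a maximal matching $(\mathbb F,\varphi)$, which we now fix. Its inverse is a maximal matching in the other direction, so the two networks play symmetric roles. We write $f\simeq f'$, and call $f$ and $f'$ *matched*, if $f\in\mathbb F$ and $\varphi(f)=f'$.

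**Lemma 4.**

(a) *If $f\simeq f'$ are polynomials, their components of each total degree are matched. If moreover $z_e\simeq z'_{e'}$, their components of each degree in $e$, respectively $e'$, are matched.*

(b) *Let $f_1,\dots,f_n$ and $f'_1,\dots,f'_{n'}$ be nonzero polynomials with $\sum_if_i^k\simeq\sum_i(f'_i)^k$ for all $k\ge1$. Then $n=n'$ and, after reordering, $f_i\simeq f'_i$ for all $i$.*

*Proof.* (a) A component is extracted by applying an interpolation polynomial in the operator $\Gamma(Z,\cdot)$ or $\Gamma(z_e,\cdot)$. The same polynomial can be used in both networks.

(b) By Newton's identities, the elementary symmetric functions of all orders are matched. The last nonzero ones have orders $n$ and $n'$, so $n=n'$. Thus $\varphi$ maps the polynomial $\prod_i(t-f_i)$ to $\prod_i(t-f'_i)$. By uniqueness of splitting fields, $\varphi$ extends to an isomorphism
$$\tilde\varphi:\mathbb F(f_1,\dots,f_n)\to\varphi(\mathbb F)(f'_1,\dots,f'_n),$$
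which maps roots to roots with their multiplicities.

We check that $\tilde\varphi$ is a matching. Let $u$ lie in its domain, and let $c_0,\dots,c_{d-1}\in\mathbb F$ be the coefficients of the monic minimal polynomial $\Psi$ of $u$. The derivative $\dot\Psi(u)$ is a nonzero rational function. On a dense open set we can therefore write $u=U(c_0,\dots,c_{d-1})$ locally, with $U$ smooth. By implicit differentiation, the partial derivatives $U_a$ and $U_{ab}$ are universal rational expressions in $(c,u)$ whose denominators are powers of $\dot\Psi(u)$. The chain rule gives
$$\Delta u=\sum_aU_a\,\Delta c_a+\frac12\sum_{a,b}U_{ab}\,\Gamma(c_a,c_b).$$
So $\Delta u\in\mathbb F(u)$. The same formula holds for $\tilde\varphi(u)$, which is a simple root of $\varphi(\Psi)$. Hence $\tilde\varphi(\Delta u)=\Delta\tilde\varphi(u)$. Maximality now gives $\tilde\varphi=\varphi$. $\square$

### 6.3 Matching the edges

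**Lemma 5.** *There is a bijection $\psi:\mathcal E\to\mathcal E'$ with $z_e\simeq z'_{\psi(e)}$ for every edge $e$.*

*Proof.* Call $e$ and $e'$ matched if $z_e\simeq z'_{e'}$. This defines a bijection $\psi:I\to I'$ between the sets of matched edges. Note that
$$c\,z_e\simeq c'z'_{e'}\ \text{ with }c,c'>0\quad\text{implies}\quad z_e\simeq z'_{e'}, \tag{7}$$
because applying $\Delta$ gives $c=c'$.

Suppose that some edge of either network is unmatched. Among all routes of both networks that contain an unmatched edge, choose a shortest one, $p$. By symmetry we may assume that it lies in the first network. Let $\ell$ be its length and $o$ its endpoint.

*Step 1: in either network, a route of length $\ell$ has at most one unmatched edge other than its first edge.* Let its edges be $e_1,\dots,e_\ell$, and suppose that $e_a$ and $e_b$ are unmatched, with $2\le a<b$. Let $v$ be the head of $e_a$. If $v$ is observed, then $e_1,\dots,e_a$ is a shorter route containing $e_a$. If $v$ is hidden, it is noisy, and $n_v,e_{a+1},\dots,e_\ell$ is a shorter route containing $e_b$. Both cases contradict the choice of $\ell$.

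*Step 2: isolating the unmatched edges.* Put $A=p\cap I$ and $s=\ell-|A|$. By Step 1, $s\in\{1,2\}$. Extract from $P_o$ the component of total degree $2\ell$ that has degree $2$ in each edge of $A$ and degree $0$ in each edge of $I\setminus A$. By Lemma 4(a), it is matched with the component of $P'_o$ defined in the same way from $\psi(A)$. The following description applies to both components.

A pair $(q,\tilde q)$ in (3) contributes exactly when $q\cap I=\tilde q\cap I=A$ and $|q|+|\tilde q|=2\ell$. One route to $o$ cannot properly contain another. So $q=A$ would force $\tilde q=A$, which gives the wrong total degree. Both routes therefore contain an unmatched edge, and so both have length exactly $\ell$.

The two routes share their first edge and their matched edges. By Step 1 their symmetric difference has at most two edges, so $q=\tilde q$ by (R). Dividing by $z^A\simeq(z')^{\psi(A)}$, we obtain $F\simeq F'$, where
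$$F=\sum_qw^q\,z^{q\setminus A}$$
and $F'$ has the same form. The sum is over the routes $q$ to $o$ of length $\ell$ with $q\cap I=A$. It includes $p$, so $F\neq0$, and hence $F'\ne0$.

*Step 3: the case $s=1$.* By (R), each of $F$ and $F'$ has a single term. Then (7) shows that the edge in $p\setminus A$ is matched, a contradiction.

*Step 4: the case $s=2$.* By (R), the two-element sets $q\setminus A$ are pairwise disjoint. So $F=\sum_ic_i\,z_{e_i}z_{f_i}$, where $c_i>0$ and the edges $e_i,f_i$ are distinct and unmatched. The same holds for $F'$. Let $J$ be the set of these edges, write $c_e=c_i$ for $e\in\{e_i,f_i\}$, and put
$$\sigma_k=\sum_{e\in J}(c_e^2z_e)^k,\qquad H=\sum_{e\in J}c_e^2z_e^2 .$$
On functions of the $z_e$ we have $\Delta=\sum_e(z_e\partial_{z_e}^2+\partial_{z_e})$ and $\Gamma(f,h)=2\sum_ez_e\,\partial_{z_e}f\,\partial_{z_e}h$. Consequently $\Delta F=\sum_{e\in J}c_ez_e$, and
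$$\tfrac12\Delta\Gamma(F,F)=H+8\sum_ic_i^2z_{e_i}z_{f_i},\qquad \Gamma(\Delta F,F)=4\sum_ic_i^2z_{e_i}z_{f_i}.$$
This gives
$$H=\tfrac12\Delta\Gamma(F,F)-2\Gamma(\Delta F,F),\qquad\sigma_1=\tfrac12\Gamma(\Delta F,\Delta F),\qquad\sigma_{k+1}=\frac{\Gamma(H,\sigma_k)}{4k}.$$
The same formulas hold in the second network, so $\sigma_k\simeq\sigma'_k$ for all $k\ge1$. By Lemma 4(b) and (7), every edge of $J$ is matched. This is again a contradiction. $\square$

### 6.4 Recovering the graph

*Proof of Theorem 1.* By Lemmas 4(a) and 5, the component of $P_o$ with any prescribed degrees in all edges is matched with the corresponding component of $P'_o$.

The component with degree $2$ on a set $A$ and degree $0$ elsewhere equals $w^Az^A$ if $A$ is a route to $o$, and is zero otherwise. Therefore
$$\psi\text{ maps the routes to }o\text{ onto the routes to }o,\quad\text{and}\quad w^p=(w')^{\psi(p)}. \tag{8}$$

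Let $p,q$ be routes to $o$. The component with degrees $1_p+1_q$ is nonzero exactly when $p$ and $q$ have the same first edge. Indeed, all coefficients in (3) are positive, and each monomial involves only one noise edge. So, for routes with a common endpoint, $\psi$ and $\psi^{-1}$ preserve the property of having the same first edge.

*Noise edges.* Let $\mathcal R(e)$ be the set of routes that contain $e$. Call $e$ *coherent* if any two routes in $\mathcal R(e)$ with the same endpoint have the same first edge. Then $e$ is coherent if and only if $\psi(e)$ is.

The part of a route after $e$ can be replaced by one fixed continuation. So if $e$ is coherent, all routes in $\mathcal R(e)$ have the same first edge, that is, $\mathcal R(e)\subset\mathcal R(n_v)$ for some $v$. Noise edges are coherent, and their sets $\mathcal R(n_v)$ are nonempty and disjoint. These sets are therefore exactly the maximal ones among the sets $\mathcal R(e)$ with $e$ coherent.

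It follows that there is a bijection $v\mapsto v'$ between the noisy nodes such that $\psi(n_v)$ and $n'_{v'}$ lie on exactly the same routes. Whenever these two edges differ, compose $\psi$ with their transposition. These transpositions are disjoint and fix every route as a set. So (8) still holds, and now $\psi(n_v)=n'_{v'}$ for every noisy $v$.

*Nodes.* A noisy node $v$ is observed exactly when $\{n_v\}$ is a route. By (8), $v$ is observed if and only if $v'$ is, and in that case $v'=v$. All hidden nodes are noisy. Hence setting $\pi(v)=v$ on $O$ and $\pi(v)=v'$ on hidden nodes defines a bijection $\pi:V\to V'$.

*Edges.* For a set $p'$ of edges of the second network, let $b(p')$ be the formal sum of their heads minus their tails. We claim that every path $p$ from $*$ to a node $v\in V$ satisfies
$$b(\psi(p))=\pi(v)-*,\qquad w^p=(w')^{\psi(p)}. \tag{9}$$
For observed $v$ this follows from (8). For hidden $v$, choose a path $q$ from $v$ to an observed node. Then $p\cup q$ and $\{n_v\}\cup q$ are routes with the same endpoint. Apply (8) to both and cancel the contribution of $q$. This gives
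$$b(\psi(p))=b(\{n'_{v'}\})=\pi(v)-*,\qquad \frac{w^p}{(w')^{\psi(p)}}=\frac{w_{n_v}}{w'_{n'_{v'}}}=1,$$
where the last equality is (A3).

Finally, let $e=(u\to v)$ with $u\in V$. Choose a path $p$ from $*$ to $u$, and compare (9) for $p$ and for $p\cup\{e\}$. We find that $\psi(e)$ is the edge $\pi(u)\to\pi(v)$ and that $w_e=w'_{\psi(e)}$. For noise edges the corresponding statement is (9) itself. Since $\psi$ is a bijection, $\pi$ is the required isomorphism. $\square$

## 7 Proof of Theorem 2

Use the first $N=\lceil m^{1+\kappa}\rceil$ samples of each recording, and put $L=\lceil m\log m\rceil$. For large $m$ we have $L\le N/2$. Estimate $S_o$ by
$$\widetilde S_o(\nu)=\sum_{|t|\le L}\frac{e^{-2\pi\mathbf i\nu t}}{N-|t|}\sum_{s=1}^{N-|t|}X_o(s)X_o(s+|t|),$$
and let $\widetilde M_m$ be the spectral moments computed from these estimates.

**Lemma 6.** *For each $\mathbf o$ and $x$, $\widetilde M_m(\mathbf o;x)\to M(\mathbf o;x)$ in probability, uniformly on each $\Theta_j$.*

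*Proof.* Condition on the filters. On $\Theta_j$ the autocovariances vanish beyond lag $j^2m$, so $\widetilde S_o(\nu)$ is unbiased for large $m$. It is a quadratic form in a Gaussian vector whose covariance matrix has norm at most $\|S_o\|_\infty$. The matrix of the form has squared Frobenius norm $O(L/N)$. So its variance is $O(\|S_o\|_\infty^2L/N)$.

For Gaussian polynomials of degree two, each $L^q$ norm is at most a constant $C_q$ times the $L^2$ norm [10]. Integrating over $\nu$ gives, for every finite $q$,
$$\|\widetilde S_o-S_o\|_q=O_P\big(\|S_o\|_\infty\sqrt{L/N}\big).$$

Nikolskii's inequality [4] states that $\|S\|_\infty\le C_sL^{1/s}\|S\|_s$ for trigonometric polynomials of degree at most $L$ and $s\ge1$. By Section 5, $\|S_o\|_s=O_P(1)$. Taking $s>2/\kappa$ shows that $\|\widetilde S_o-S_o\|_q\to0$ in probability. Hölder's inequality and Proposition 1 complete the proof, and all bounds are uniform on $\Theta_j$. $\square$

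*Proof of Theorem 2.* Enumerate the pairs $(\mathbf o;x)$ with rational $x$, and regard the spectral moments as sequences. By continuity in $x$, the sequence $M(\theta)$ of a network $\theta$ determines all of its limiting moments. Use the metric $d(a,b)=\sum_i2^{-i}\min\{1,|a_i-b_i|\}$. By Lemma 6,
$$\eta_{j,m}:=\sup_{\theta\in\Theta_j}\mathbb E_\theta\,d(\widetilde M_m,M(\theta))\to0\qquad(m\to\infty)$$
for each $j$. By a diagonal argument, choose $\delta_m>0$ with $\delta_m\to0$ and $\eta_{j,m}/\delta_m\to0$ for every $j$.

The estimator finds the least $j$ for which $\min_{\theta\in\Theta_j}d(\widetilde M_m,M(\theta))\le\delta_m$, and returns a minimizer $\widetilde\theta$. If there is no such $j$, it returns an arbitrary network.

Let $\theta_0$ be the true network, and let $j_0$ be the least $j$ with $M(\theta_0)\in M(\Theta_j)$. By Markov's inequality, $d(\widetilde M_m,M(\theta_0))\le\delta_m$ with probability tending to one. For $j<j_0$, the compact set $M(\Theta_j)$ is at positive distance from $M(\theta_0)$. So with probability tending to one the estimator selects $j_0$, and $d(M(\widetilde\theta),M(\theta_0))\le2\delta_m$.

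By compactness and continuity, $\widetilde\theta$ then lies, for large $m$, in any given neighbourhood of $\{\theta\in\Theta_{j_0}:M(\theta)=M(\theta_0)\}$. By Theorem 1, every member of this set has the graph, the noisy nodes and the energies of $\theta_0$, up to a relabelling of the hidden nodes. $\square$

## 8 Proof of Theorem 3

Define $P_v$ by (3) for every $v\in V$, using paths from $*$ to $v$, and set $P_*=1$. In this section these polynomials are evaluated at independent standard circular Gaussian variables $g_e$. By Proposition 1, $\chi_k(i\to j)=\mathbb E[P_jP_i^k]/\mathbb E[P_i^{k+1}]$.

**Lemma 7.** *Let $p$ be a nonempty directed path from $a\in V\cup\{*\}$ to $i$. Then*
$$(k+1)\,w^p\,\mathbb E[P_aP_i^k]\le\mathbb E[P_i^{k+1}].$$

*Proof.* Let $e=(u\to v)$ be any edge. The polynomials $P_u$, $P_i$ and $P_v-w_ez_eP_u$ have nonnegative coefficients in $(g,\bar g)$. Every monomial $f$ in these variables satisfies $\mathbb E[z_ef]\ge\mathbb E[f]\ge0$. Hence
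$$w_e\,\mathbb E[P_uP_i^k]\le\mathbb E[P_vP_i^k].$$

For the last edge $e=(u\to i)$ of $p$ we gain a factor $k+1$. Condition on all variables other than $g_e$, and put $\lambda=w_eP_u$, which is positive almost surely. Then $P_i$ is the squared norm of an affine function of $g_e$, so $P_i=\lambda|g_e+\beta|^2+d$ with $d\ge0$. For small $t$, the conditional moment generating function satisfies
$$(1-\lambda t)\,\mathbb E\,e^{tP_i}=\exp\Big(td+\frac{\lambda t|\beta|^2}{1-\lambda t}\Big).$$
The right side has nonnegative Taylor coefficients. The coefficient of $t^{k+1}$ gives $\mathbb EP_i^{k+1}\ge(k+1)\lambda\,\mathbb EP_i^k$ conditionally. Average this inequality, and combine it with the first one for the other edges of $p$. $\square$

*Proof of Theorem 3.* Let $\mathcal A$ consist of $*$, $i$ and the ancestors of $i$. Let $\mathcal F$ be generated by the variables $g_e$ of the edges with head in $\mathcal A$. Each $P_a$ with $a\in\mathcal A$ is $\mathcal F$-measurable.

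For $v\notin\mathcal A$, the variables of the edges into $v$ are centred and independent of all others. Averaging over them gives
$$\mathbb E[P_v\mid\mathcal F]=\sum_{u\to v}w_{u\to v}\,\mathbb E[P_u\mid\mathcal F],$$
where the sum includes $u=*$ if $v$ is noisy. Iterating, we obtain
$$\mathbb E[P_j\mid\mathcal F]=\tau_{ij}P_i+\sum_{a\in\mathcal A\setminus\{i\}}c_aP_a .$$
Here $c_a\ge0$ is the sum of $w^p$ over the paths from $a$ to $j$ that meet $\mathcal A$ only in $a$, the empty path having weight one. The coefficient of $P_i$ is $\tau_{ij}$ because no path from $i$ returns to $\mathcal A$.

Multiply by $P_i^k$, take expectations and divide by $\mathbb E[P_i^{k+1}]$. The lower bound follows because all terms are nonnegative. Let $\omega_a$ be the largest weight $w^p$ of a path from $a$ to $i$. Lemma 7 gives the upper bound with
$$C_{ij}=\sum_{a\in\mathcal A\setminus\{i\}}\frac{c_a}{\omega_a}. \tag{10}$$
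The argument used neither the noise at hidden nodes with parents nor the step shape of the profiles. $\square$
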